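# Convex Sparse Blind Deconvolution Can Need $\kappa^{4/23}$ Samples from an Exact Initial Guess

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Donoho recover a sparse signal $X$ from $Y=a*X$ by minimizing the $\ell_1$ norm of $w*Y$, subject to one linear constraint built from an initial guess of $a$. For Bernoulli–Gaussian $X$ and an inverse filter supported in $[-k,k]$, their finite-sample guarantee asks for $N\gtrsim\kappa^2k\log k$ samples, where $\kappa$ is the condition number of $a$. We determine how far the power of $\kappa$ can be lowered in this noiseless model.

It cannot be removed. For every $k\ge4$ we construct filters on which the program needs order $k\kappa^{4/23}$ samples, even when the initial guess is the true filter.

The exponent $4/23$ is sharp. Fix $k$ and the failure probability, and suppose that the sparsity is a fixed margin below the population threshold. If the error of the guess is bounded in $\ell_1$, then $\kappa^{4/23+o(1)}$ samples suffice for every filter. Without the $\ell_1$ bound, the worst-case sample size at a small fixed failure probability has order $\kappa$. For minimum-phase filters and an exact guess, it is bounded independently of $\kappa$.

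## 1 Introduction

### 1.1 Blind Deconvolution by Convex Optimization

In blind deconvolution one observes $Y=a*X$, with the filter $a$ and the signal $X$ both unknown. When $X$ is sparse, it is natural to look for an inverse filter $w$ that makes $w*Y$ sparse. Sun and Donoho [1] turn this search into a linear program. They minimize the $\ell_1$ norm of the output and use a rough guess $\tilde a$ to fix its scale.

With unlimited data, the success of this program depends only on the sparsity level and on $\tilde a*a^{-1}$. The filter $a$ itself disappears after a change of variable. With finite data it reappears, through the factor $\kappa^2$ in Theorem 4 of [1].

### 1.2 The Cost of Ill-Conditioning

One might suspect that this factor comes only from the proof. The data are noiseless, so there is no noise to amplify. The image experiments in [1] also use badly conditioned filters on small grids.

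We show that a power of $\kappa$ is necessary. Suppose that the transform of $a^{-1}$ has zeros close together on both sides of the unit circle. A feasible filter can then make the influence of the distant past cancel that of the distant future, so that its output nearly vanishes throughout the observation window. The program prefers this filter to the true one.

The most efficient arrangement has three nearly coincident zeros and a fourth at a slightly different frequency, together with their conjugates. It gives the exponent $4/23$. Most of our work goes into proving that, for fixed $k$, no other arrangement gives a larger exponent.

### 1.3 Prior Work

**Linearly constrained $\ell_1$ minimization.** The program, its population threshold and the directional-derivative approach to it come from [1]. Its analogue for independent samples is due to Spielman, Wang and Wright [2], with sample bounds by Adamczak [3]. In that setting an invertible mixing matrix only changes coordinates. For convolution, the $\kappa^2$ bound of [1] is the best dependence we know of, and we know of no lower bound that grows with $\kappa$.

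**Causal systems.** Kim and Lavaei [4] prove exact recovery by $\ell_1$ minimization for systems $x_{t+1}=Ax_t+w_t$ with intermittent disturbances. Their sample bound grows like $(1-\|A\|)^{-2}$. Poe et al. [5] give deterministic identifiability conditions for causal systems with sparse inputs. Simchowitz et al. [6] show that least squares can learn causal systems without mixing. Our Theorem 3(a) is in the same spirit, and Theorem 1 shows that it does not extend to mixed phase.

**Zeros near the circle.** Noncausal autoregressions [7] and autoregressions with unit roots [8] are classical. We need estimates that are uniform over all ways in which zeros can approach the circle and each other. Lemma 1 records two facts of known type, a Nikolskii inequality [9] and a bound for clustered Vandermonde matrices [10], with short proofs.

### 1.4 Mathematical Setup

**Signal and filter.** The $X_t$, $t\in\mathbb Z$, are i.i.d. with law $pN(0,1)+(1-p)\delta_0$, where $0<p<1$. Put $m=\mathbb E|X_0|=p\sqrt{2/\pi}$. Write $\hat\psi(z)=\sum_j\psi_jz^j$, and let $\mathbb T$ be the unit circle with normalized measure.

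Let $\ell_1^k$ be the real sequences supported in $[-k,k]$, and let $\mathcal A_k$ be the filters $a\in\ell_1$ with $a^{-1}\in\ell_1^k$. The condition number is
$$\kappa(a)=\max_{\mathbb T}|\hat a|\big/\min_{\mathbb T}|\hat a|.$$
We write $e_0$ for the unit impulse, $\psi'=\psi-\psi_0e_0$, and $\|u\|_{q,N}=(N^{-1}\sum_{t=1}^N|u_t|^q)^{1/q}$.

**The program.** Given $Y=a*X$ on a window of $N+2k$ points, solve
$$\underset{w\in\ell_1^k}{\text{minimize}}\quad\|w*Y\|_{1,N}\qquad\text{subject to}\quad(\tilde a*w)_0=1.\tag{P}$$
Put $\tilde e=\tilde a*a^{-1}$. As in [1], we take the guess to be aligned and scaled so that $\tilde e_0=1$. *Exact recovery* means that $a^{-1}$ is the unique minimizer.

In terms of $\psi=w*a$, the objective is $\|\psi*X\|_{1,N}$, the constraint is $(\tilde e*\psi)_0=1$, and the target is $e_0$.

**Margin.** A guess has *margin* $\varepsilon\in(0,1)$ if
$$m\,|(\tilde e*\beta)_0|\le(1-\varepsilon)(1-p)\,\mathbb E|(\beta*X)_0|\qquad\text{for all }\beta\in\ell_2\text{ with }\beta_0=0.\tag{1}$$
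In the notation of [1], this says $p/(1-p)\le(1-\varepsilon)\,\mathrm{val}(Q_1(\tilde e'))$. It is their population threshold with room to spare.

Conditioning on the support of $X$ and applying Jensen's inequality gives
$$\mathbb E|(\beta*X)_0|\ge m\|\beta\|_2.\tag{2}$$
So (1) holds whenever $\|\tilde e'\|_2\le(1-\varepsilon)(1-p)$, and in particular for the exact guess $\tilde a=a$.

## 2 Main Results Overview

### 2.1 Main Result 1: Lower Bound with an Exact Guess

**Theorem 1.** *For every $p,\delta\in(0,1)$ there are $c>0$ and $N_0$ with the following property. For all $k\ge4$ and $\kappa\ge1$ there is $a\in\mathcal A_k$ with $\kappa(a)\le\kappa$ such that, with $\tilde a=a$, exact recovery has probability at most $\delta$ whenever*
$$N_0\le N\le c\,k\,\kappa^{4/23}.$$

Thus the program can be handed the correct filter and still reject it, at any sparsity level. Allowing shifts does not help, since no other shift of $a^{-1}$ can be scaled to satisfy the constraint.

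### 2.2 Main Result 2: Matching Upper Bound

**Theorem 2.** *Fix $k,p,\varepsilon,\delta$, a bound $B$, and $\gamma>4/23$. There is $N_0$ such that the following holds for every $a\in\mathcal A_k$ and*
$$N\ge\max\{N_0,\ \kappa(a)^\gamma\}.$$
*With probability at least $1-\delta$, exact recovery holds simultaneously for all guesses with margin $\varepsilon$ and $\|\tilde e\|_1\le B$.*

For each fixed $k\ge4$ and $B\ge1$, the worst-case sample size for this class of guesses is therefore $\kappa^{4/23+o(1)}$.

### 2.3 Main Result 3: The Role of Phase and of the Guess

Call $a$ *one-sided* if all zeros of $\widehat{a^{-1}}$ in $\mathbb C\setminus\{0\}$ lie on the same side of $\mathbb T$. Minimum-phase filters are one-sided.

**Theorem 3.** *Fix $k,p,\varepsilon,\delta$.*

*(a) There is $N_0$ such that, for every one-sided $a\in\mathcal A_k$, the guess $\tilde a=a$ and every $N\ge N_0$, exact recovery has probability at least $1-\delta$.*

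*(b) There is $C$ such that, for every $a\in\mathcal A_k$, every guess with margin $\varepsilon$ and every $N\ge C\kappa(a)$, exact recovery has probability at least $1-\delta$.*

*(c) For every $\eta>0$ there are $c>0$ and $N_0$ such that, for all large $\kappa$, some $a\in\mathcal A_1$ with $\kappa(a)=\kappa$ and some guess with $\|\tilde e'\|_2=\eta$ make recovery fail with probability at least $c$ whenever $N_0\le N\le c\kappa$.*

So for fixed $k$ the exponent $2$ can always be replaced by $1$. Parts (a) and (c) show that mixed phase is needed in Theorem 1 and that the $\ell_1$ bound is needed in Theorem 2.

## 3 Technical Overview and Proof Sketch

- **Cancellation.** Three zeros at distance about $1/L$ from the circle give three slowly varying filter outputs. We use them to satisfy the constraint, cancel a random walk, and cancel a constant. A fourth zero, offset in frequency by $L^{-5/6}$, cancels the linear drift. The remainder is small when $N\ll L^{2/3}$, and the condition number has order $L^{3+5/6}$. The ratio of these exponents is $4/23$.

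- **Fast and slow filters.** For the upper bound, partial fractions split $\psi$ into an exponentially decaying part and a slow part $\sigma$. The program succeeds if the output $\sigma*X$ is much larger than the taps of $\sigma$.

- **Reduction to an integral.** The window may be much shorter than the memory of $\sigma$, so the empirical Gram matrix need not concentrate. We estimate its determinant and cofactors instead. Their sizes are given by explicit integrals over points on the circle.

- **Counting on a tree.** On a logarithmic scale the zeros form a tree, and each integral becomes a maximization over placements of particles on it. An exchange argument compares the two maxima.

## 4 Conclusion

For fixed $k\ge4$, the worst-case sample size of (P) below the population threshold is $\kappa^{4/23+o(1)}$ for guesses with $\ell_1$-bounded error. At small failure probability it is $\Theta(\kappa)$ for general guesses. The lower bounds concern this program, not all estimators.

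Our upper bounds do not track the dependence on $k$ or $\delta$. We leave open whether $k\kappa^{4/23}$ suffices up to logarithms when $k$ grows, and what the exponent is for $k\le3$.

## 5 Supplementary: Main Result 1 Proof

In this section constants depend only on $p$ and $\delta$.

**The filter.** Put $q=\lfloor k/4\rfloor$. For large $L$ let
$$(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=\big(-L^{-1},\ L^{-1},\ 2L^{-1},\ L^{-1}+iL^{-5/6}\big),$$
$$R(z)=\prod_{j=1}^4(1-ie^{-\lambda_j}z)(1+ie^{-\bar\lambda_j}z),\qquad\widehat{a^{-1}}(z)=z^{-4q}R(z^q).$$
The polynomial $R$ is real and bounded on $\mathbb T$. For $z=-ie^{ix}$ with $|x|\le\pi/2$,
$$|R(z)|\ge c\,(|x|+L^{-1})^3\,(|x-L^{-5/6}|+L^{-1})\ge c'L^{-23/6},$$
and conjugation covers the rest of the circle. So $a\in\mathcal A_k$ and $\kappa(a)\le C_0L^{23/6}$ for an absolute constant $C_0$. Choose $L$ by $C_0L^{23/6}=\kappa$.

If $N<2k$, the objective is constant along some line through $a^{-1}$ in the $2k$-dimensional feasible set, so recovery fails. After decreasing $c$, this covers all $\kappa$ below any given constant, using $a=e_0$. We may therefore assume that $L$ is large and
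$$N\ge q,\qquad n:=N/q\le\theta L^{2/3},$$
where $\theta$ is as small a constant as we wish.

**Slow outputs.** Let $\omega$ range over the $q$ solutions of $\omega^q=i$, and put $\mu_j=\lambda_j/q$. Let $\beta_{\omega j}$ have transform $1/(1-\omega e^{-\mu_j}z)$. The denominator divides $R(z^q)$, so the real and imaginary parts of $\beta_{\omega j}$ lie in $a*\ell_1^k$. Explicitly,
$$\beta_{\omega1}(t)=-\omega^te^{-\mu_1t}1_{t<0},\qquad\beta_{\omega j}(t)=\omega^te^{-\mu_jt}1_{t\ge0}\quad(j=2,3,4).$$
With $A_j=(\beta_{\omega j}*X)_0$, the first-order recurrence gives, for all $j$ and $t\ge1$,
$$\omega^{-t}(\beta_{\omega j}*X)_t=A_je^{-\mu_jt}+\sum_{s=1}^te^{-\mu_j(t-s)}\omega^{-s}X_s.\tag{3}$$

Put $\xi_j=A_j/\sqrt{qL}$. These variables have bounded second moments. Each of $\xi_3-\xi_2$ and $\xi_4$ is a linear form in $X$ whose coefficients have $\ell_2$ norm of order one and sup norm $O(L^{-1/2})$. Apply the Berry–Esseen theorem to the real or imaginary part, whichever has larger variance. It shows that each form has modulus at most $x$ with probability $O(x+L^{-1/2})$.

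Call $\omega$ *good* if all $|\xi_j|\le K$ and $|\xi_3-\xi_2|,|\xi_4|\ge1/K$. For $K$ and $L$ large, each $\omega$ is good with probability at least $1-\delta/8$. By Markov's inequality, at least $q/2$ of them are good with probability at least $1-\delta/4$.

**Three cancellations.** For good $\omega$, set $b_1=-1$ and solve
$$\sum_jb_j=0,\qquad\sum_jb_j\xi_j=0,\qquad\sum_jb_j\xi_jL\lambda_j=0.$$
In the unknowns $(b_2,b_3,L\lambda_4b_4)$, this system has bounded entries and determinant $(\xi_3-\xi_2)\xi_4+O(K^2L^{-1/6})$. It therefore has a solution with $|b_j\lambda_j|\le C/L$ for every $j$.

The filter $\sigma_\omega=\sum_jb_j\beta_{\omega j}$ has central tap $b_2+b_3+b_4=1$. By (3), its output is $\omega^tg_\omega(t)$, where
$$g_\omega(t)=\sum_jb_jA_j(e^{-\mu_jt}-1+\mu_jt)+\sum_jb_j\sum_{s=1}^t(e^{-\mu_j(t-s)}-1)\omega^{-s}X_s.$$
Set $g_\omega=0$ when $\omega$ is not good.

We have $|\lambda_j|\le2L^{-5/6}$ and $|\mu_j|N\le1$. So for $t\le N$ the first sum is at most $C\sqrt q\,L^{-4/3}n^2$. In the second, use the deterministic bound on $|b_j|$ and compute the variance of the inner sum. This gives root mean square at most $C\sqrt q\,L^{-1}n^{3/2}$. Taking a difference in $t$ gains a factor $1/N$ in both estimates. Hence
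$$\mathbb E|g_\omega(t)|^2\le C\theta^3q,\qquad\mathbb E|g_\omega(t+1)-g_\omega(t)|^2\le C\theta^3q/N^2.\tag{4}$$

**Averaging over frequencies.** The sequences $(\omega^t)_t$ are orthogonal on any $q$ consecutive times. Write $g(t)=(g_\omega(t))_\omega$, and let $J\subset[1,N]$ be an interval of at most $q$ times starting at $t_0$. Expanding $g(t)$ as $g(t_0)$ plus increments gives
$$\Big(\sum_{t\in J}\Big|\sum_\omega\omega^tg_\omega(t)\Big|^2\Big)^{1/2}\le\sqrt q\,\Big(\|g(t_0)\|_2+\sum_{s,s+1\in J}\|g(s+1)-g(s)\|_2\Big).$$
Summing over such intervals and using (4), we get $\mathbb E\|\sum_\omega\omega^tg_\omega(t)\|_{2,N}^2\le C\theta^3q^2$.

Let $\psi$ be the real part of the average of $\sigma_\omega$ over good $\omega$. Then $\psi\in a*\ell_1^k$ and $\psi_0=1$, so $\psi$ is feasible. For small $\theta$, Markov's inequality gives $\|\psi*X\|_{1,N}\le m/4$ with probability at least $1-\delta/2$. For $N\ge N_0$, the true filter has objective $\|X\|_{1,N}\ge m/2$ with probability at least $1-\delta/2$. This proves Theorem 1. ∎

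## 6 Supplementary: Technical Tools for Slow Filters

Let $N\to\infty$. Let $Q=Q_N$ be a real monic polynomial of fixed degree $r\ge1$. Assume that its zeros $z_1,\dots,z_r$ lie off $\mathbb T$ and converge to points of $\mathbb T$. Define
$$\mathcal S=\{\sigma\text{ real}:\ \hat\sigma=P/Q,\ \deg P<r\},$$
and let $\|P\|$ be the Euclidean norm of the coefficients of $P$. Constants may depend on $r$ and $p$. Factors written $O_P(1)$ or $o_P(1)$ are bounded in probability or tend to zero in probability, and they do not depend on $\sigma$.

**Proposition 4.** *Uniformly over $\sigma\in\mathcal S$, with $u=\sigma*X$:*

1. $\|u\|_{2,N}\le O_P(1)\|u\|_{1,N}$.
2. $\|P\|\le o_P(1)\|u\|_{2,N}$.
3. *If $\min_{\mathbb T}|Q|\ge N^{-\Lambda}$ for a fixed $\Lambda<23/4$, then $\|\sigma\|_\infty\le\|\hat\sigma\|_{L^1}\le o_P(1)\|u\|_{2,N}$.*

### 6.1 Exponential Sums

Let $\mathsf S$ be the forward shift, and put $d(z,z')=\min\{1,N|z-z'|\}$.

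**Lemma 1.** *(a) Suppose $\prod_{j\le r}(\mathsf S-y_j)$ annihilates $f$ on an interval $J$ of $M\ge4r$ integers, and $1/2\le|y_j|^M\le2$. Then $\max_J|f|^2\le CM^{-1}\sum_J|f|^2$.*

*(b) For $n\le r$, $N\ge4r$ and $\zeta_1,\dots,\zeta_n\in\mathbb T$,*
$$\det\Big[\frac1N\sum_{t=1}^N(\zeta_i\bar\zeta_j)^t\Big]_{i,j}\asymp\prod_{i<j}d(\zeta_i,\zeta_j)^2.$$

*Proof.* (a) For $1\le h\le M/(2r)$, the operator $\prod_j(\mathsf S^h-y_j^h)$ also annihilates $f$. Its coefficients are bounded, and its two extreme coefficients are bounded away from zero. So $|f(t)|^2\le C\sum_{l=1}^r|f(t\pm lh)|^2$, where we step toward the farther end of $J$. Average over $h$.

(b) By Gram–Schmidt, it suffices to show that the $\|\cdot\|_{2,N}$-distance from $(\zeta^t)$ to the span of the $(\zeta_l^t)$, $l<n$, is comparable to $\prod_ld(\zeta,\zeta_l)$.

For the lower bound, choose $h_l\le N/(2r)$ with $|\zeta^{h_l}-\zeta_l^{h_l}|\ge c\,d(\zeta,\zeta_l)$. The bounded operator $\prod_l(\mathsf S^{h_l}-\zeta_l^{h_l})$ annihilates the span. On the first half of the window it multiplies $(\zeta^t)$ by a scalar of modulus at least $c\prod_ld(\zeta,\zeta_l)$.

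For the upper bound, interpolate $x\mapsto e^{itx}$ by a polynomial at the arguments of those $\zeta_l$ within $1/N$ of $\zeta$. The $j$th derivative is bounded by $N^j$, so the error at $\zeta$ is at most $C\prod_ld(\zeta,\zeta_l)$. ∎

### 6.2 The Gram Determinant

Define
$$\pi_n(\zeta_1,\dots,\zeta_n)=\prod_{i<j}|\zeta_i-\zeta_j|^2d(\zeta_i,\zeta_j)^2\prod_i|Q(\zeta_i)|^{-2},\qquad Z=\int_{\mathbb T^r}\pi_r.$$
For $\zeta\in\mathbb T^{r-1}$, put $f_\zeta(z)=\prod_{l<r}(z-\zeta_l)/Q(z)$. We regard $f_\zeta$ as an element of the complexification of $\mathcal S$.

**Lemma 2.** *Proposition 4(1) holds. Moreover, let $\|\cdot\|_*$ be any norm on the complexification of $\mathcal S$ that is invariant under conjugation of coefficients. It may depend on $N$. Then*
$$\sup_{0\ne\sigma\in\mathcal S}\frac{\|\sigma\|_*^2}{\|\sigma*X\|_{2,N}^2}\le O_P(1)\,\frac1Z\int\|f_\zeta\|_*^2\,\pi_{r-1}(\zeta)\,d\zeta.\tag{5}$$

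*Proof.* Let $\hat\beta_j=z^{j-1}/Q$ for $j\le r$. Put $U_t=((\beta_j*X)_t)_j$ and $G=N^{-1}\sum_{t\le N}U_tU_t^{\top}$. For an $r$-element set $T\subset[1,N]$, put $F_T=\det(U_t)_{t\in T}$. Cauchy–Binet gives $\det G=N^{-r}\sum_TF_T^2$.

**Size of a minor.** The minor $F_T$ is a homogeneous form in $X$, with coefficient tensor $\det[\beta_j(t_i-s_i)]$. Let $W_T$ be the squared $\ell_2$ norm of its symmetrization in $s_1,\dots,s_r$. The symmetrized tensor has Fourier transform
$$\frac1{r!}\det[\zeta_l^{-t_i}]\,\det[\hat\beta_j(\zeta_l)].$$
Parseval's identity and the Vandermonde formula give
$$W_T=\frac1{(r!)^2}\int\big|\det[\zeta_l^t]_{t\in T,\,l\le r}\big|^2\ \frac{\prod_{i<j}|\zeta_i-\zeta_j|^2}{\prod_l|Q(\zeta_l)|^2}\,d\zeta.$$
Let $W=\sum_TW_T$. By Cauchy–Binet and Lemma 1(b), $N^{-r}W\asymp Z$.

For fixed distinct $\zeta_l$, let $\Pi$ be the orthogonal projection onto the span of the $(\zeta_l^t)_{t\le N}$. The sets $T\supset T_0$ carry a fraction $\det\Pi_{T_0,T_0}$ of $\sum_T|\det[\zeta_l^t]|^2$. Lemma 1(a) gives $\Pi_{tt}\le C/N$. Hadamard's inequality then gives
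$$\sum_{T\ni t}W_T\le CW/N,\qquad\sum_{T\ni t,t'}W_T\le CW/N^2\quad(t\ne t').\tag{6}$$

Let $\Phi_T$ be the span of the at most $r^2$ sequences $s\mapsto\beta_j(t-s)$ with $t\in T$. Choose an orthonormal basis $(\phi_i)$ of $\Phi_T$. Then $F_T$ is a form in the variables $\langle\phi_i,X\rangle$, and its symmetric coefficient tensor has squared norm $W_T$. These variables are uniformly subgaussian, so
$$\mathbb EF_T^4\le CW_T^2.\tag{7}$$

**Lower bound on the determinant.** Choose $M\to\infty$ so slowly that $M=o(N)$ and $|z_j|^M\to1$ for all $j$. Call $T$ *separated* if its elements are at least $M$ apart. By (6), separated sets carry a fraction $1-O(M/N)$ of $W$.

The sequence with transform $Q\hat\beta_j$ is supported in $[0,r-1]$. Hence $Q(\mathsf S)$ annihilates $s\mapsto\beta_j(t-s)$ on $s\le t$ and on $s>t$. It therefore annihilates every element of $\Phi_T$ on each interval cut out by $T$. For separated $T$, Lemma 1(a) gives $\|\phi_i\|_\infty\le CM^{-1/2}$. By the Lindeberg theorem, $(\langle\phi_i,X\rangle)_i$ is asymptotically $N(0,pI)$.

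A nonzero polynomial of a nondegenerate Gaussian vector has no atom at zero. The forms of unit norm, of bounded degree and in boundedly many variables, form a compact set. So for every $\delta>0$ there is $\eta>0$ such that
$$\mathbb P(F_T^2<\eta W_T)\le\delta$$
for all large $N$ and all separated $T$. By Markov's inequality, with probability at least $1-4\delta$ the sets with $F_T^2\ge\eta W_T$ carry half of $W$. Thus
$$Z/\det G=O_P(1).\tag{8}$$

**Comparison of norms.** Put $\tau_t=\sum_{T\ni t}F_T^2/\sum_TF_T^2$. This is the $t$th diagonal entry of the projection onto the space of outputs on $[1,N]$. So $u_t^2\le N\tau_t\|u\|_{2,N}^2$.

By (6), (7) and Minkowski's inequality, the numerator of $\tau_t$ has $L^2$ norm at most $CW/N$. With (8), this gives $N^{-1}\sum_t(N\tau_t)^2=O_P(1)$. Hence $\|u\|_{4,N}\le O_P(1)\|u\|_{2,N}$, and Hölder's inequality proves Proposition 4(1).

**Cofactors.** For a real linear functional $\ell$ on $\mathcal S$, written in the basis $(\beta_j)$,
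$$\sup_\sigma\frac{\ell(\sigma)^2}{\|\sigma*X\|_{2,N}^2}=\ell^{\top}G^{-1}\ell=\frac{N^{1-r}\sum_{|T|=r-1}\det(\ell,(U_t)_{t\in T})^2}{\det G}.$$
Repeat the calculation of $W_T$ and (7) in degree $r-1$. The Vandermonde formula now reads
$$\big|\det(\ell,\hat\beta(\zeta_1),\dots,\hat\beta(\zeta_{r-1}))\big|=|\ell(f_\zeta)|\ \frac{\prod_{i<j}|\zeta_i-\zeta_j|}{\prod_l|Q(\zeta_l)|}.$$
So the numerator has expectation at most $C\int|\ell(f_\zeta)|^2\pi_{r-1}$.

An Auerbach basis supplies $r$ real functionals with $|\ell_i(\sigma)|\le\|\sigma\|_*\le\sum_i|\ell_i(\sigma)|$ on $\mathcal S$. They satisfy $|\ell_i(f_\zeta)|\le2\|f_\zeta\|_*$. Markov's inequality and (8) now give (5). ∎

### 6.3 Counting on a Tree

Consider a finite rooted tree whose root has one edge. Each edge $e$ has a length $|e|>0$ and an integer label $\nu_e\ge1$, which is at least the sum of the labels of its children. Let $\nu_0$ be the label of the top edge.

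A *configuration* $A$ is a finite multiset of vertices, called particles. Let $n_e$ count the particles at or below the lower end of $e$. For a path $\Gamma$ from the root to a vertex, define
$$S(A)=\sum_e|e|\,n_e(\nu_e+\tfrac12-n_e),\qquad S_\Gamma(A)=S(A)+\sum_{e\in\Gamma}|e|(\nu_e-1-n_e).$$

**Lemma 3.** *$S$ has a maximizer with at most $\nu_0$ particles. If $\nu_0\le5$, then*
$$\max S_\Gamma\le\max S+\alpha_{\nu_0}\sum_{e\in\Gamma}|e|\nu_e,\qquad(\alpha_1,\dots,\alpha_5)=\big(0,0,\tfrac16,\tfrac27,\tfrac23\big).$$

*Proof.* Let $A$ maximize $S_\Gamma$, and define the deficit $g_e=\nu_e-n_e$. Increasing $n_e$ by one changes its term in $S$ by
$$|e|(2g_e-\nu_e-\tfrac12).\tag{9}$$

First, $g_e\ge0$ on every edge. Otherwise, descend from $e$ through edges of negative deficit for as long as possible. At the last such edge the children cannot account for all its particles, so some particle sits at its lower end. Moving that particle to the upper end of $e$ strictly increases $S_\Gamma$, a contradiction. Taking $\Gamma$ empty and discarding particles at the root proves the first assertion.

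Call an edge of $\Gamma$ *open* if it is the top edge or its deficit exceeds that of its parent. A spare particle is available at the upper end of an open edge. For the top edge we may add one at the root. Otherwise, let $e'$ be the parent of $e$. Then
$$n_{e'}-n_e>\nu_{e'}-\nu_e\ge\sum_{\text{siblings of }e}\nu\ge\sum_{\text{siblings of }e}n,$$
so a particle sits at that vertex.

Pushing the spare particle through $e$ changes $S_\Gamma$ by $|e|(2g_e-\nu_e-\frac32)$, which cannot be positive. Thus $2g_e\le\nu_e+1$ on open edges. The deficit can increase only at open edges, so
$$g_e\le\lceil\nu_0/2\rceil\quad\text{on }\Gamma.$$
We also have $S_\Gamma(A)-S(A)=\sum_\Gamma|e|(g_e-1)$. There are four cases.

*Case $\nu_0\le2$.* Here $g_e\le1$ on $\Gamma$, so $S_\Gamma(A)\le S(A)$.

*Case $\nu_0=5$.* Here $g_e-1\le\min\{2,\nu_e-1\}\le\frac23\nu_e$ on $\Gamma$.

*Case $\nu_0=4$.* Form $A^+$ by adding a particle at the end of $\Gamma$. By (9) and $g_e\le2$,
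$$S_\Gamma(A)-\tfrac57S(A)-\tfrac27S(A^+)=\sum_\Gamma|e|\big(\tfrac27\nu_e+\tfrac37(g_e-2)\big)\le\tfrac27\sum_\Gamma|e|\nu_e.$$

*Case $\nu_0=3$.* If no edge of $\Gamma$ has deficit $2$, then $S_\Gamma(A)\le S(A)$. Otherwise the first such edge is open, so it has $\nu_e=3$ and $n_e=1$. Any later edge of deficit at most $1$ has $\nu_e\le2$, and after it the deficit cannot return to $2$. The edges of deficit $2$ therefore form one subpath $\Gamma'$. Form $A^+$ by moving the spare particle from the top of $\Gamma'$ to its bottom. By (9),
$$S_\Gamma(A)-S(A^+)\le\sum_{\Gamma'}|e|(\nu_e-\tfrac52)\le\tfrac16\sum_\Gamma|e|\nu_e.\qquad∎$$

### 6.4 Proof of Proposition 4(2) and 4(3)

Write
$$Z=\int E(\zeta)\,\pi_{r-1}(\zeta)\,d\zeta,\qquad E(\zeta)=\int|f_\zeta(z)|^2\prod_{l<r}d(z,\zeta_l)^2\,dz.$$
We claim that $\inf_\zeta E(\zeta)\to\infty$. Along any subsequence on which $\zeta$ converges, the limit of $f_\zeta$ has a pole on $\mathbb T$, because its numerator has degree $r-1$. The factors $d(z,\zeta_l)$ tend to one almost everywhere. Fatou's lemma proves the claim.

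The numerator of $f_\zeta$ has bounded coefficients. So (5) with $\|\sigma\|_*=\|P\|$ proves part (2).

For part (3), take $\|\sigma\|_*=\|\hat\sigma\|_{L^1}$, and put $\rho(z)=\min_j|z-z_j|$.

**Points at least $1/N$ from the zeros.** Cut $\mathbb T$ into arcs of length between $1/(4N)$ and $1/(2N)$. On an arc meeting $\{\rho\ge1/N\}$, the function $|Q|$ varies by a bounded factor. At least half of that arc lies at distance $c/N$ or more from every $\zeta_l$. On this half, $d(z,\zeta_l)\ge c$, and $|f_\zeta|$ is comparable to its maximum on the arc. Hence $\int_{\rho\ge1/N}|f_\zeta|^2\le CE(\zeta)$.

For fixed $\eta>0$, splitting at $\rho=\eta$ and using Cauchy–Schwarz gives
$$\int_{\rho\ge1/N}|f_\zeta|\le C\eta^{-r}+C\sqrt{\eta E(\zeta)}.$$
Letting $N\to\infty$ and then $\eta\to0$ shows that this integral is $o(\sqrt{E(\zeta)})$, uniformly in $\zeta$. It remains to show that
$$Z':=\int\Big(\int_{\rho<1/N}|f_\zeta|\Big)^2\pi_{r-1}(\zeta)\,d\zeta=o(Z).$$

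**Reduction to a maximum.** Since $\rho\ge cN^{-\Lambda}$ on $\mathbb T$, we have $\int dz/\rho\le C\log N$. Therefore $Z'\le(C\log N)^{r+1}V^2$, where
$$V=\max_{\rho(\zeta_0)\le1/N,\ \zeta\in\mathbb T^{r-1}}\ \rho(\zeta_0)\,|f_\zeta(\zeta_0)|\,\Big(\pi_{r-1}(\zeta)\prod_{l=1}^{r-1}\rho(\zeta_l)\Big)^{1/2}.$$
If there is no admissible $\zeta_0$, then $Z'=0$. Otherwise it suffices to show that every subsequence has a further subsequence on which $\limsup\log_N(V/\sqrt Z)<0$.

Choose maximizers $\zeta_0,\dots,\zeta_{r-1}$. Pass to a subsequence on which the index $j(l)$ of a zero nearest to $\zeta_l$ is constant and the following limits exist:
$$h_j=\lim\log_N\frac1{\operatorname{dist}(z_j,\mathbb T)},\qquad s_{ij}=\lim\log_N\frac1{|z_i-z_j|},\qquad v_l=\lim\log_N\frac1{\rho(\zeta_l)}.$$
Here $0\le h_j\le\Lambda$, $0\le s_{ij}\le\infty$, $0\le v_l\le h_{j(l)}$, and $v_0\ge1$.

**The tree of zeros.** The triangle inequality gives $s_{ik}\ge\min(s_{ij},s_{jk})$ and $h_i\ge\min(h_j,s_{ij})$. So we obtain a rooted tree by gluing the intervals $[0,h_i]$ and $[0,h_j]$ along $[0,\min(s_{ij},h_i,h_j)]$. Let $\nu(x)$ count the intervals through a point $x$ of the tree.

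Represent $\zeta_l$ by the point at depth $v_l$ on interval $j(l)$. Since $z_{j(l)}$ is a nearest zero,
$$|\zeta_l-z_i|=N^{-\min(v_l,\,s_{i,j(l)})+o(1)}.$$
Thus $\log_N(1/|Q(\zeta_l)|)$ converges to the integral of $\nu$ along the path to that point. Also $|\zeta_l-\zeta_{l'}|\le N^{-t+o(1)}$, where $t$ is the length shared by the two paths.

For a multiset $A$ of points of the tree, let $n(x)$ count those below $x$, and put
$$\Sigma(A)=\int_{\text{depth}<1}\big(n\nu-\tfrac12n^2\big)+\int_{\text{depth}>1}n\big(\nu+\tfrac12-n\big).$$
The factors $\sqrt\rho/|Q|$ contribute $n(\nu-\frac12)$ to this integrand. The pair distances contribute $-\binom n2$. The factors $d$ contribute a further $-\binom n2$ at depths greater than one.

Let $A$ represent $\zeta_1,\dots,\zeta_{r-1}$, and let $\Gamma$ be the path to $\zeta_0$. The preceding estimates give
$$\limsup\log_NV\le\Sigma(A)+\int_\Gamma(\nu-1-n),\qquad\int_\Gamma\nu\le\Lambda.\tag{10}$$

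Conversely, let $A^*$ consist of any $r$ points of the tree. For a point at depth $v$ on interval $j$, take the arc of length $N^{-v}$ centered at $z_j/|z_j|$. On this arc, $|\zeta-z_i|\le N^{-\min(v,s_{ij})+o(1)}$.

On at least half of the product of the $r$ arcs, every two coordinates differ by at least $c$ times the length of the longer of their two arcs. If two paths branch at depth $t$ before either ends, the corresponding coordinates differ by $N^{-t+o(1)}$. Restricting the integral for $Z$ to this set gives
$$\liminf\log_N\sqrt Z\ge\Sigma(A^*).\tag{11}$$

**Comparison.** At depths less than one, the integrand in (10) is at most $\nu^2/2$ off $\Gamma$. On $\Gamma$ it equals
$$\tfrac12\nu^2-\tfrac12(\nu-n-1)^2-\tfrac12.$$
Since $\Gamma$ reaches depth one, this region contributes at most $\int_{\text{depth}<1}\nu^2/2-\frac12$.

The closures of the components at depths greater than one are trees of the kind in Lemma 3, after subdividing at the marked points. Build $A^*$ as follows.

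- For each zero with $h_j\le1$, put one particle at the end of its interval.
- In each component with top label $\nu_0$, use a maximizer of $S$, adding particles at its root until there are $\nu_0$.

Then $|A^*|=r$, and $n=\nu$ almost everywhere at depths less than one.

If $\Gamma$ ends at depth one, the exponent in (10) is at most $\Sigma(A^*)-\frac12$. Otherwise $\Gamma$ enters one component, with top label $\nu_0$. The first unit of $\Gamma$ has $\nu\ge\nu_0$. Hence $\nu_0\le5$, and the integral of $\nu$ over the rest of $\Gamma$ is at most $\Lambda-\nu_0$. By (10), (11) and Lemma 3,
$$\limsup\log_N(V/\sqrt Z)\le-\tfrac12+\alpha_{\nu_0}(\Lambda-\nu_0).$$
For $\nu_0=1,\dots,5$, the numbers $\alpha_{\nu_0}(\frac{23}4-\nu_0)$ are $0,0,\frac{11}{24},\frac12,\frac12$. Since $\Lambda<23/4$, the right side is negative. This proves Proposition 4. ∎

## 7 Supplementary: Main Result 2 Proof

Put $h(x,v)=\operatorname{sign}(x)v+1_{x=0}|v|$, with $\operatorname{sign}(0)=0$. The directional derivative of the objective at $e_0$ is
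$$D(\psi)=\frac1N\sum_{t=1}^Nh\big(X_t,(\psi*X)_t\big).$$
By convexity, exact recovery holds if $D(\psi)>0$ for every nonzero $\psi\in a*\ell_1^k$ with $(\tilde e*\psi)_0=0$.

It suffices to consider a sequence $N\to\infty$ with filters satisfying $\kappa(a)\le N^{1/\gamma}$, and to prove success with probability tending to one along a subsequence.

### 7.1 Fast and Slow Parts

Scale the polynomial $z^k\widehat{a^{-1}}(z)$ to have unit coefficient norm, and pass to a subsequence on which it converges. Factor it as $QR$, where the real monic polynomial $Q$ collects the $r$ zeros that tend to $\mathbb T$. Then $R$ converges to a polynomial with no zeros on $\mathbb T$, and $\min_{\mathbb T}|Q|\ge c/\kappa(a)$.

By partial fractions, each $\psi\in a*\ell_1^k$ is a sum $\varphi+\sigma$ with
$$\hat\varphi=P_1/R,\quad\deg P_1\le2k-r,\qquad\hat\sigma=P/Q,\quad\deg P<r.$$
There are $C_1$ and $\vartheta<1$, independent of large $N$, such that $|\varphi_j|\le C_1\vartheta^{|j|}\|\varphi\|_2$. Put $u=\sigma*X$. When $r=0$ we have $\sigma=0$, and the terms involving it below are absent.

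**Lemma 4.** *Define $\mu=\max\{\mathbb E|(\varphi'*X)_0|,\ \|u\|_{1,N}\}$, where the expectation is computed with $\varphi$ held fixed. Uniformly in $\psi$,*
$$D(\psi)\ge m\varphi_0+(1-p)\mu-o_P(1)\big(\|\varphi\|_2+\|u\|_{2,N}\big).$$
*No bound on $\kappa(a)$ is needed here.*

*Proof.* For a block $J$ of $M$ consecutive times and $v\in\mathbb R^J$, put
$$D_J(\varphi,v)=\frac1M\sum_{t\in J}h\big(X_t,(\varphi*X)_t+v_t\big).$$
For deterministic arguments its mean is
$$\bar D_J(\varphi,v)=m\varphi_0+\frac{1-p}M\sum_{t\in J}\mathbb E|(\varphi'*X)_0+v_t|.$$
Let $H_J$ be the $r$-dimensional space of solutions of $Q*v=0$ within $J$, where we identify a polynomial with its coefficient sequence. Let $\epsilon_J$ be the supremum of $|D_J-\bar D_J|$ over $|\varphi_j|\le C_1\vartheta^{|j|}$ and over $v\in H_J$ with root mean square at most one.

We claim that $\mathbb E\epsilon_J^2\to0$ as $M\to\infty$, uniformly in $J$ and $Q$. Fix $\eta>0$. Truncation and rounding give finitely many finitely supported filters that approximate every admissible $\varphi$ with coordinate errors at most $\eta_j$, for a fixed sequence with $\sum\eta_j\le\eta$. The admissible $v$ have an $\eta$-net of size at most $(3/\eta)^r$.

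Since $h$ is $1$-Lipschitz in its second argument, passing to these nets costs $O(\eta)$ in $L^2$. For each pair of net points, the summands have a bounded dependence range. So $D_J$ has variance $O_\eta(1/M)$, which proves the claim.

Now fix $M$ and divide the window into blocks. On each block, replace $u$ by its orthogonal projection $v$ onto $H_J$. We have $Q*u=P*X$. Matching the first $r$ values and iterating the recurrence shows that
$$\sum_{t\in J}(u_t-v_t)^2\le C_M\sum_{t\in J}(P*X)_t^2.$$
By Proposition 4(2), the replacement changes the block averages of $D_J$ and $\bar D_J$ by at most $o_P(1)\|u\|_{2,N}$.

By homogeneity and Cauchy–Schwarz across blocks, replacing $D_J$ by $\bar D_J$ costs at most
$$(\operatorname{average}_J\epsilon_J^2)^{1/2}\,C\big(\|\varphi\|_2+\|u\|_{2,N}\big).$$
The incomplete last block costs at most $O_P(\sqrt{M/N})$ times the same sum of norms. Let $N\to\infty$ and then $M\to\infty$.

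Finally, a symmetric random variable $\xi$ satisfies $\mathbb E|\xi+x|\ge\max\{\mathbb E|\xi|,|x|\}$. Apply this with $\xi=(\varphi'*X)_0$ and $x=u_t$, and average over $t$. ∎

### 7.2 Proof of Theorem 2

Choose $\Lambda$ with $1/\gamma<\Lambda<23/4$. By Proposition 4(1) and 4(3),
$$|(\tilde e*\sigma)_0|\le B\|\sigma\|_\infty\le o_P(1)\mu.\tag{12}$$
If $(\tilde e*\psi)_0=0$, then $\varphi_0=-(\tilde e*\varphi')_0-(\tilde e*\sigma)_0$. So (1) and (12) give
$$m|\varphi_0|\le\big((1-\varepsilon)(1-p)+o_P(1)\big)\mu.$$
Together with (2) and Proposition 4(1), this shows that $\|\varphi\|_2+\|u\|_{2,N}\le O_P(1)\mu$. Lemma 4 now yields
$$D(\psi)\ge\big(\varepsilon(1-p)-o_P(1)\big)\mu,$$
uniformly over $\psi$ and over the admissible guesses.

If $\mu=0$, then $\varphi=0$ and $u=0$ on the window. With probability tending to one, (8) then forces $\sigma=0$. Hence, with probability tending to one, $D(\psi)>0$ in every nonzero feasible direction. ∎

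## 8 Supplementary: Main Result 3 Proof

**Part (a).** Section 7 used the bound on $\kappa(a)$ only in (12). With $\tilde e=e_0$, that step requires only $|\sigma_0|\le o_P(1)\mu$.

If all zeros of $Q$ lie inside $\mathbb T$, then $\sigma_0=0$. If they all lie outside, then $|\sigma_0|=|P(0)/Q(0)|\le\|P\|$, and Proposition 4(1) and 4(2) apply. The rest of the proof is unchanged.

**Part (b).** Let $\psi\in a*\ell_1^k$ have $\|\psi\|_2=1$, and write $\kappa=\kappa(a)$. Its transform is a quotient $P_0/Q_0$ of polynomials of degree at most $2k$, with $\max_{\mathbb T}|Q_0|/\min_{\mathbb T}|Q_0|=\kappa$. The quotient rule and Bernstein's inequality give
$$\Big(\sum_jj^2\psi_j^2\Big)^{1/2}=\Big\|\frac{d\hat\psi}{dz}\Big\|_{L^2}\le4k\kappa.$$
Truncating $\psi$ to $|j|\le H\kappa$ therefore changes $D(\psi)$ by $O(1/H)$ in $L^1$. After truncation, $D(\psi)$ has variance $O(H\kappa/N)$. So $D(\psi)-\mathbb ED(\psi)\to0$ in probability as $N/\kappa\to\infty$, uniformly in $a$ and $\psi$.

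On the $(2k+1)$-dimensional space $a*\ell_1^k$, the function $D$ has a Lipschitz constant with second moment at most $2k+1$. A finite net therefore makes the convergence simultaneous over the unit sphere.

If $(\tilde e*\psi)_0=0$, then (1) gives $|\psi_0|\le C\|\psi'\|_2$. By (1) and (2),
$$\mathbb ED(\psi)=m\psi_0+(1-p)\mathbb E|(\psi'*X)_0|\ge\varepsilon(1-p)m\|\psi'\|_2\ge c>0.$$
This proves (b).

**Part (c).** Take $\widehat{a^{-1}}=1-sz$ with $s=(\kappa-1)/(\kappa+1)$. The unit vector $\beta_j=\sqrt{1-s^2}\,s^{j-1}1_{j\ge1}$ lies in $a*\ell_1^1$. Choose the guess with $\tilde e_j=1_{j=0}+\eta\beta_{-j}$. Then $\|\tilde e'\|_2=\eta$, and $\psi=\beta/\eta$ is feasible.

Put $u=\beta*X$. As $\kappa\to\infty$, the variable $u_0$ converges in law to $N(0,p)$. So $|u_0|\le\eta m/8$ with probability at least some $c_1>0$. For $t\le N$,
$$\mathbb E(u_t-u_0)^2=2p(1-s^t)\le4N/\kappa.$$
If $N_0\le N\le c\kappa$, with $c$ small and $N_0$ large, then with probability at least $c_1/2$ we have both $\|u\|_{1,N}/\eta\le m/4$ and $\|X\|_{1,N}\ge m/2$. On this event recovery fails. ∎
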